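# What a Record of the Past Is Worth: The Exact Error of High-Dimensional Robust Filters with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention keeps a record of past tokens, while a recurrent model keeps a summary. With Gaussian noise the Kalman filter's summary loses nothing, so the case for attention as a state estimator rests on outliers. We determine exactly what a summary can achieve in their presence. The state is an isotropic Ornstein–Uhlenbeck process in $d\to\infty$ dimensions, with memory length proportional to $d$ or infinite. Each token depends on it through one projection, with a smooth log-likelihood of bounded influence. Over contexts of $O(d)$ tokens, no filter with $o(d^2)$ bits of memory, however it computes, has asymptotically lower mean squared error than a gated recurrence on a single vector. That error solves a scalar differential equation. For finite memory length, the recurrence's steady-state error stays optimal over arbitrarily long contexts if the equation has one equilibrium. A record can do much better: for suitable outlier models, given a weak query and $O(d)$ tokens, one attention layer removes nearly all of the error and every filter with $o(d^2)$ bits removes nearly none.

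## 1 Introduction

A recurrent model decides how far to trust a token when the token arrives. Attention decides again at every query. The second choice costs a cache, and it is natural to ask what the cache buys.

Robust Filter Attention (RFA) and Dynamical Kernel Attention (DKA) give this question a statistical form [Racioppo, 2026a,b]. Both treat tokens as noisy observations of a latent state with linear stochastic dynamics. RFA argues that outliers make a record necessary, because a recursion cannot revise the weight of a token it has absorbed. DKA proves that its own heads need only a window of that record. Neither bounds what a different estimator could do with less memory. A recurrent state far larger than the latent state might hold sketches, competing hypotheses or doubtful tokens, and so recover part of the benefit of hindsight.

We show that in high dimension, under the model of Section 3, it recovers none. There the relevant record has $\Theta(d^2)$ numbers, and all memory budgets from $O(d\log d)$ to $o(d^2)$ bits have the same optimal error. Our contributions are:

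**(i)** The exact asymptotic error of the best filter with $o(d^2)$ bits, over contexts of $O(d)$ tokens (Theorem 1). For a constant state, this is the exact learning curve of memory-bounded Student-$t$ and logistic regression with isotropic Gaussian inputs and prior.

**(ii)** A lower bound uniform in context length, which is tight when the error equation has one equilibrium (Theorem 2).

**(iii)** An error bound for one DKA-type attention layer. Given a query, it beats all such filters for suitable parameters, by a margin that can be nearly the whole prior variance (Proposition 3 and Corollary 4).

**(iv)** A range of signal strengths in which, with no query, a sliding window correlates with the state and no such filter ever does (Proposition 5).

## 2 Related Work

**Robust recursions.** The recurrence that attains our bound is not new. It is a scalar-covariance form of the score filter of Masreliez [1975] and of Bayesian online learning [Opper, 1996]. Kinouchi and Caticha [1992] and Van den Broeck and Reimann [1996] optimized the gate among rules that update one vector, and such limits are now rigorous [Ben Arous et al., 2022]. We prove optimality among all algorithms with subquadratic memory.

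**Memory lower bounds.** Raz [2016, 2017] showed that learning can require quadratic memory. Lower bounds for continuous problems include Sharan et al. [2019], Dagan et al. [2019] and Dudeja and Hsu [2024]. For noiseless Gaussian regression, OpenAI [2026] shows that $O(d^2)$ bits force $\Omega(d\log(1/\varepsilon))$ samples for error $\varepsilon$. These results give orders of magnitude. Exact errors are known with unlimited memory [Barbier et al., 2019] and for first-order methods that reread all the data [Celentano et al., 2020]. To our knowledge, they were not known under a memory constraint alone.

**Attention and recurrence.** Existing separations use tasks such as copying and recall [Jelassi et al., 2024; Cooper et al., 2026], which ask for stored content to be reproduced. Here the only target is the current state, which fits in the memory many times over.

**Techniques.** Spreading the cost of the memory over many copies of the unknown goes back to Raz's moment method. Lemma 7 is an information-theoretic form of that idea. Controlling posterior covariance by a weak extra observation follows Montanari [2008] and Eldan [2020], and our leave-one-out step is a standard cavity computation. The new steps are the exact rate at which a small memory retains information (Lemma 8) and the comparison in Appendix C.

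## 3 Method

Throughout, $d\to\infty$, logarithms are natural, $I$ is mutual information, and $G$ is a standard normal scalar.

### 3.1 Model

We use the dynamics of an isotropic DKA head, scaled so that $\mathbb E|x_t|^2=1$:
$$
x_t=\rho\,Ox_{t-1}+\sqrt{1-\rho^2}\,\xi_t,\qquad x_0,\xi_1,\xi_2,\ldots\ \text{i.i.d. }\mathcal N(0,I_d/d),
$$
with $O$ orthogonal. DKA's memory length is $\ell=1/(1-\rho^2)$. We fix $\theta=d/\ell\ge0$, where $\theta=0$ means that nothing is forgotten. Rotating token $t$ by $O^{-t}$ removes $O$, so we take $O=I_d$.

A *filter with $B$ bits* has a memory $M_t\in\{0,1\}^B$, which is any measurable function of $t$, $M_{t-1}$ and token $t$. It may use a random seed, which is regarded as part of $M_t$ and is not charged. Computation is unrestricted.

DKA refines an existing estimate of the present. We model that estimate as a *query*
$$
W_h=\sqrt{hd}\,x_t+N,\qquad N\sim\mathcal N(0,I_d),\tag{1}
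$$
with fresh noise and fixed precision $h\ge0$. The query is revealed once, when the estimate is requested, and $h=0$ means no query. The filter returns a function $\tilde x$ of $(M_t,W_h)$. Its *error* is $\mathbb E|\tilde x-x_t|^2$, so guessing zero has error one.

### 3.2 Likelihood

A token is a vector $z\in\mathbb R^d$ with an optional label $y$. Tokens are independent given the states. At state $x$, a token has density $\phi(y,\,z\cdot x,\,|x|^2)$ with respect to $P_0=\pi\otimes\mathcal N(0,I_d)$, for a fixed probability measure $\pi$.

**Assumption A (bounded influence).** The function $\lambda(y,u,v)=\log\phi(y,u,v)$ is smooth in $(u,v)\in\mathbb R\times[0,\infty)$, and $\lambda(y,0,0)=0$. Each partial derivative in $(u,v)$ of order at least one is bounded, uniformly in $y$.

We assume this throughout. It covers two families.

**Hidden relevance.** Let $z_t=\beta_tx_t+g_t$, with $g_t\sim\mathcal N(0,I_d)$ and unobserved, bounded, i.i.d. gains $\beta_t$. Then $\phi=\mathbb E\,e^{\beta u-\beta^2v/2}$. A constant gain gives DKA's Gaussian model, and a token with $\beta_t=0$ is irrelevant. The hidden gain plays the part of DKA's pairwise latent scale, and it defines a generative model.

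**Keys and values.** Let $z_t\sim\mathcal N(0,I_d)$ and $y_t=z_t\cdot x_t+\text{noise}$, where the noise has a Student-$t$ density $f$. Then $\phi=f(y-u)/f(y)$. Logistic labels are also covered.

### 3.3 Robust Recurrence

Call a pair $(x,m)$ *matched at level $q$* if $(|x|^2,\,x\cdot m,\,|m|^2)=(1,q,q)$. Then $m$ has squared error $1-q$. Averaging the likelihood over that error gives a gate $\psi_q$:
$$
\phi_q(y,u)=\mathbb E\,\phi\big(y,u+\sqrt{1-q}\,G,1\big),\qquad \psi_q=\partial_u\log\phi_q .
$$
With $(y,u)$ drawn from the density $\phi_q$ relative to $\pi\otimes\mathcal N(0,q)$, put
$$
J(q)=\mathbb E\,\psi_q^2,\qquad K(q)=\mathbb E\,\partial_u\psi_q .
$$
Thus $J(q)$ is the evidence in a token that is judged by an estimate of quality $q$. Under hidden relevance the gate is the estimated gain, and $J(q)=\mathbb E\big[\mathbb E[\beta\mid\sqrt q\,\beta+G]^2\big]$.

Let $q(\tau)$ solve
$$
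\dot q=(1-q)^2J(q)-\theta q,\qquad q(0)=0 .\tag{2}
$$
For constant $J$ this is the Riccati equation. The *gated recurrence* starts from $\hat x_0=0$ and, with $q=q(t/d)$ and $m=\rho\hat x_{t-1}$, sets
$$
\hat x_t=m+\frac{1-q}{d}\Big[\psi_q(y_t,z_t\cdot m)\,z_t-\big(J(q)+K(q)\big)m\Big].\tag{3}
$$
After each step we project onto the ball of radius 2 and round each coordinate toward zero to a multiple of $d^{-3}$. The state then takes $O(d\log d)$ bits.

### 3.4 Evidence and Memory

Write
$$
H(q)=-\tfrac12\log(1-q),\qquad \operatorname{err}_h(q)=\Big(1+h+\frac q{1-q}\Big)^{-1}.
$$
The three terms in $\operatorname{err}_h$ are the precisions of the prior, the query and the past.

**Theorem 1 (Exact error with subquadratic memory).** *Under Assumption A, fix $\theta,h\ge0$ and $T<\infty$. Every sequence of filters with $o(d^2)$ bits satisfies, uniformly in $t\le Td$,*
$$
I(x_t;M_t)\le d\,H\big(q(t/d)\big)+o(d),\qquad
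\mathbb E|\tilde x-x_t|^2\ge\operatorname{err}_h\big(q(t/d)\big)-o(1).
$$
*The recurrence (3), combined linearly with the query, attains this error.*

Equivalently, beating the recurrence by a fixed amount takes at least $cd^2$ bits for large $d$, with $c>0$ depending on that amount and on the fixed parameters.

**Theorem 2 (Unbounded contexts).** *Under Assumption A, let $\theta>0$, and let $q_+$ be the largest root of $(1-q)^2J(q)=\theta q$ in $[0,1]$. Both bounds of Theorem 1 hold uniformly over all $t\ge0$ with $q_+$ in place of $q(t/d)$.*

*If the root is unique, then for each $\delta>0$ there are $T$ and filters with $O(d\log d)$ bits whose error is at most $\operatorname{err}_h(q_+)+\delta+o(1)$ at all times $t\ge Td$.*

**Interpretation.** A token shifts the posterior mean, and it also changes the shape of the posterior along its own direction $z_t$. The shifts from many tokens add up to one vector. The changes of shape lie along unrelated directions, and using them requires remembering those directions. Lemma 8 shows that a small memory retains only the information in the shift, $\frac12(1-q)J(q)$ nats per token. The dynamics destroy at least $\theta q/(2(1-q))$ nats per token. Setting $\frac{d}{d\tau}H(q)$ equal to the difference gives (2).

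## 4 Comparison with Attention

In this section $\theta>0$. The proofs are in Appendix D.

### 4.1 One Layer

Let $q_h=h/(1+h)$ and $m=\mathbb E[x_t\mid W_h]$. Keep the last $n=\lfloor\omega\ell\rfloor$ tokens, for a fixed $\omega>0$. As in DKA, the token at lag $j$ is compared with the query carried back to its time, $\rho^jm$. With $q_j=\rho^{2j}q_h$, set
$$
a_j=\psi_{q_j}\big(y_{t-j},\,z_{t-j}\cdot\rho^jm\big),\qquad
V=\frac1d\sum_{j<n}\rho^j\big(a_jz_{t-j}-K(q_j)\rho^jm\big),
$$
$$
\tilde x=\frac{(1+h)m+cV}{1+h+cS},\qquad
S=\frac1\theta\int_{e^{-\omega}}^1J(q_hs)\,ds,\qquad c=\frac1{1+S(e^\omega-1)} .\tag{4}
$$
This has the form of DKA's update, with $1+h$ as the null slot. It uses the model's gate as the robust weight, and its normalizer is deterministic.

**Proposition 3 (One attention layer).** *Uniformly in $t\ge n$, the estimate (4) has error at most $(1+h+cS)^{-1}+o(1)$.*

### 4.2 Size of the Gap

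**Corollary 4.**

*(i) For each $\delta\in(0,1)$, there are a hidden-relevance model with $\beta\in\{0,\sqrt\kappa\}$ and constants $\theta,h,\omega>0$ with the following property. For every fixed $T$, all large $d$ and $\omega\ell\le t\le Td$, the layer (4) has error below $\delta$, while any sequence of filters with $o(d^2)$ bits has error above $1-\delta$.*

*(ii) Take any hidden-relevance model with nonconstant gain, or keys and values with Student-$t$ noise, and any $h>0$. For a suitable $\omega$ and every sufficiently large $\theta$, matching the error of (4) requires $\Omega(d^2)$ bits, however long the context.*

### 4.3 Without a Query

The record also helps when the tokens can only be compared with one another.

**Proposition 5.** *Let $\beta=\pm\sqrt\kappa$ with equal probability, $h=0$, and $0.8\,\theta\le\kappa^2\le\theta$. Any unit vector $\hat v$ returned by filters with $o(d^2)$ bits has $\sup_t\mathbb E(\hat v\cdot x_t)^2\to0$. The top right singular vector $\hat v$ of the last $\lfloor4\ell\rfloor$ tokens has $|\hat v\cdot x_t|$ bounded away from zero, with probability tending to one.*

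## 5 Conclusion

In this model, hindsight cannot be bought cheaply. Enlarging a recurrent state beyond one vector gains nothing asymptotically until it holds $\Omega(d^2)$ bits, the order of the number of entries in the record. The record itself can change the error from nearly one to nearly zero.

The results are asymptotic, and the constant in $\Omega(d^2)$ is not explicit. They require isotropic Gaussian dynamics and bounded influence, which excludes noiseless and Gaussian-noise regression. When (2) has several equilibria, we do not determine the optimal error for contexts much longer than $d$. The error with $cd^2$ bits, as a function of $c$, also remains open.

## References

- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD. *NeurIPS*, 2022.
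- F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- J. Cooper, I. Diakonikolas, M. Ma, F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
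- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A*, 1992.
- C. Masreliez. Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control*, 1975.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- M. Opper. On-line versus off-line learning from random examples: General results. *Phys. Rev. Lett.*, 1996.
- M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- P. Racioppo. Robust Filter Attention. arXiv:2509.04154; *ICML*, 2026a.
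- P. Racioppo. Dynamical Kernel Attention. arXiv:2610.24026, 2026b.
- R. Raz. Fast learning requires good memory. *FOCS*, 2016.
- R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- C. Van den Broeck, P. Reimann. Unsupervised learning by examples: On-line versus off-line. *Phys. Rev. Lett.*, 1996.

## Appendix Contents

- **A. Preliminaries and the Recurrence.** Four standard facts, and the error of (3).
- **B. Evidence Retained from a Block.** The main inequality.
- **C. Memory Lower Bounds.** Proofs of Theorems 1 and 2.
- **D. Estimates from the Record.** Proofs for Section 4.

## A Preliminaries and the Recurrence

Constants $C$ do not depend on $d$. We write $\mathbb E_0$ for expectation over a token drawn from $P_0$.

**(P1) Gaussian averages.** Assumption A gives $\phi\le e^{C|u|+Cv}$ and $|\partial_u^j\phi|\le C_j\phi$. The second bound passes to $\phi_q$, and $\partial_q\phi_q=-\frac12\partial_u^2\phi_q$. Hence $\psi_q$ and its derivatives in $(u,q)$ are bounded.

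Consider the $\mathbb E_0$-average of a polynomial in the projections $z\cdot w_1,\ldots,z\cdot w_n$ and in $\phi$, $\psi_q$ and their derivatives evaluated at those projections, with $n$ fixed. It depends only on $q$ and the Gram matrix of the $w_a$, and its size is at most $C\exp(C\sum_a|w_a|^2)$. It is locally Lipschitz, including at singular Gram matrices, because derivatives of a Gaussian average in the covariance are averages of second derivatives. In particular, $J$ and $K$ are Lipschitz on $[0,1]$.

Below, each $w_a$ is bounded or Gaussian with covariance at most $I_d/d$, so these bounds are uniformly integrable. A change in the Gram matrix that tends to zero in probability therefore changes the average by $o(1)$ in every $L^p$.

If $(x,m)$ is matched at level $q$, then $z\cdot m$ and $z\cdot(x-m)$ are independent under $P_0$. For a token at state $x$ and $\psi=\psi_q(y,z\cdot m)$, this fact and Gaussian integration by parts give
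$$
\mathbb E\,\psi^2=J(q),\qquad \mathbb E[\psi z]=J(q)\,x+K(q)\,m .\tag{5}
$$

**(P2) Single tokens.** A token's law has expected relative entropy at most $C$ from $P_0$. So $n$ tokens carry at most $Cn$ nats about the states, conditionally on any side information that is independent of those tokens given the states.

Only the component of $z_t$ along $x_t$ differs in law from a standard Gaussian. We can thus write $z_t=g_t+\delta_tx_t/|x_t|$, with $g_t$ i.i.d. standard Gaussian, independent of the states, and $\mathbb E[|\delta_t|^p\mid\text{states}]\le C_pe^{C|x_t|^2}$. It follows that
$$
\mathbb E\big||z_t|^2-d\big|\le C\sqrt d,\qquad \mathbb E|z_t\cdot(x_t-x_{t'})|\le C\sqrt{|t-t'|/d}.
$$
It also follows that a matrix whose rows are at most $d$ of the $z_t$ has expected squared operator norm at most $Cd$.

**(P3) Information and error.** If $x\sim\mathcal N(0,I_d/d)$, the maximum-entropy property of the Gaussian gives $\mathbb E|x-\tilde x|^2\ge e^{-2I(x;\tilde x)/d}$ for every estimate $\tilde x$.

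**(P4) Gaussian observations.** Let $W_s=\sqrt{sd}\,x+N$, with $N$ independent of $x$ and of side information $\mathcal F$. Put $\Sigma_s=\operatorname{Cov}(x\mid\mathcal F,W_s)$. Then [Guo et al., 2005; Payaró and Palomar, 2009]
$$
\partial_sI(x;W_s\mid\mathcal F)=\tfrac d2\,\mathbb E\operatorname{tr}\Sigma_s,\qquad
\partial_s\mathbb E\operatorname{tr}\Sigma_s=-d\,\mathbb E\|\Sigma_s\|_F^2 .
$$

**Lemma 6 (The recurrence stays matched).** *Start (2) from $q_0<1$. Start (3) from a vector $\hat x_0$ of norm at most 2 that is independent of later states and tokens given $x_0$. Let $\Gamma_t=(|x_t|^2,\,x_t\cdot\hat x_t,\,|\hat x_t|^2)$. If $\Gamma_0\to(1,q_0,q_0)$ in probability, then*
$$
\sup_{t\le Td}\mathbb E\big|\Gamma_t-\big(1,q(t/d),q(t/d)\big)\big|\to0 .
$$

**Proof.** Stop when $\Gamma_t$ first reaches distance one from its target. Until then, the projection acts with probability $O(d^{-3})$ per step, and rounding moves $\hat x_t$ by at most $d^{-5/2}$.

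Expand (3) and use (P1) and (P2). The increment of $\Gamma_t$ has conditional second moment $O(d^{-2})$ and conditional mean $d^{-1}F(\Gamma_t,q)+O(d^{-3/2})$, with $F$ Lipschitz.

At a matched pair, (5) shows that the bracket in (3) has mean $J(q)(x-m)$. This vector is orthogonal to $m$ and has inner product $(1-q)J(q)$ with $x$. The bracket's expected squared norm is $dJ(q)+O(\sqrt d)$. Decay contributes $-\theta q$ to each of the last two coordinates of $F$. Hence $F\big((1,q,q),q\big)=(0,\dot q,\dot q)$.

By Doob's inequality, the martingale part is $O(d^{-1/2})$ in probability over $Td$ steps. Gronwall's inequality then gives uniform convergence in probability, so with high probability the process is not stopped. Uniform integrability gives the claim. ∎

## B Evidence Retained from a Block

**Lemma 7 (Posterior copies).** *Let $M$ be a $B$-bit function of $(\mathcal G,Z)$, and suppose $I(x;Z\mid\mathcal G)<\infty$. Given $(\mathcal G,Z)$, draw $x^1,\ldots,x^r$ independently from the posterior of $x$. Then*
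$$
I(x;M\mid\mathcal G)\le I(x;Z\mid\mathcal G)-\frac1r\,I(x^{1:r};Z\mid\mathcal G)+\frac Br .
$$

**Proof.** The chain rule and conditional independence of the copies give
$$
I(x^{1:r};Z\mid\mathcal G)\le B+I(x^{1:r};Z\mid\mathcal G,M)\le B+\sum_aI(x^a;Z\mid\mathcal G,M).
$$
Each $(x^a,\mathcal G,Z)$ has the law of $(x,\mathcal G,Z)$, so each summand equals $I(x;Z\mid\mathcal G)-I(x;M\mid\mathcal G)$. ∎

**Setting.** Let $\eta\to0$ with $\eta\ge d^{-1/20}$, and put $k=\lceil\eta^2d\rceil$ and $r=\lceil\eta^8d\rceil$. Let $Z$ be $k$ consecutive tokens, numbered $1,\ldots,k$, and let $x=x_k$. Let $\mathcal G$ be side information independent of $Z$ given $x_1,\ldots,x_k$. Write $\bar m$ and $\Sigma$ for the mean and covariance of $x$ given $(\mathcal G,Z)$.

**Lemma 8 (Retained evidence).** *Let $m$ be a function of $\mathcal G$ with $\mathsf q:=|m|^2\le1$. Suppose*
$$
\mathbb E|\bar m-m|^2\le2\sqrt\eta,\qquad \mathbb E\|\Sigma\|_F^2\le\frac1{\eta^2d}.\tag{6}
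$$
*Then every function $M$ of $(\mathcal G,Z)$ with at most $\eta^{11}d^2$ bits satisfies*
$$
I(x;M\mid\mathcal G)\le\frac k2\,\mathbb E\big[(1-\mathsf q)J(\mathsf q)\big]+o(k),
$$
*uniformly over such $\mathcal G$, $m$ and $M$.*

**Proof.** Write $u_i=z_i\cdot m$ and $\psi_i=\psi_{\mathsf q}(y_i,u_i)$. All estimates below are uniform in $i$.

*Step 1: overlaps.* Let $\mathcal F_i$ consist of $\mathcal G$ and all tokens of the block except token $i$. By Jensen's inequality and (6),
$$
\mathbb E\big\|\mathbb E[(x-m)(x-m)^\top\mid\mathcal F_i]\big\|_F\le\mathbb E\|\Sigma\|_F+\mathbb E|\bar m-m|^2\to0 .
$$
Let $(x',x_i')$ be an independent copy of $(x,x_i)$ given $\mathcal F_i$. The display shows that $(x-m)\cdot m$ and $(x-m)\cdot(x'-m)$ tend to zero in probability. Also $|x|\to1$ and $|x_i-x|\to0$.

By (P1), we may therefore compute Gaussian averages, up to $o(1)$, in the *ideal configuration*. In it, $x_i=x$ and $x_i'=x'$ are unit vectors, and $m$, $x-m$, $x'-m$ are orthogonal. In particular, (5) gives
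$$
\mathbb E\big[(1-\mathsf q)\psi_i^2\big]=\mathbb E\big[(1-\mathsf q)J(\mathsf q)\big]+o(1).\tag{7}
$$

*Step 2: the shift of the mean.* We claim that
$$
\mathbb E\big|z_i\cdot\bar m-u_i-(1-\mathsf q)\psi_i\big|\to0 .\tag{8}
$$
Let $\langle\cdot\rangle$ average over states given $\mathcal F_i$, and put
$$
R=\big[z\cdot(x-m)-(1-\mathsf q)\psi_{\mathsf q}(y,z\cdot m)\big]\,\phi(y,z\cdot x_i,|x_i|^2).
$$
Given $\mathcal F_i$, token $i$ has density $\langle\phi\rangle$, which cancels the denominator in Bayes' rule. The left side of (8) thus equals $\mathbb E\,\mathbb E_0|\langle R\rangle|$. This is at most $\big(\mathbb E\langle\mathbb E_0RR'\rangle\big)^{1/2}$, where $R'$ uses the copy.

In the ideal configuration, $g=z\cdot(x-m)$ and $g'=z\cdot(x'-m)$ are independent $\mathcal N(0,1-\mathsf q)$ variables given $y$ and $u=z\cdot m$. Integration by parts gives
$$
\mathbb E_g\big[g\,\phi(y,u+g,1)\big]=(1-\mathsf q)\,\psi_{\mathsf q}(y,u)\,\phi_{\mathsf q}(y,u).
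$$
So $R$ and $R'$ are conditionally independent and centered, and $\mathbb E_0RR'=0$. This proves (8).

*Step 3: orthogonal copies.* Draw $x^1,\ldots,x^r$ as in Lemma 7. Let $\Pi_a$ project onto the span of $m,x^1,\ldots,x^{a-1}$, and put $e_a=x^a-\Pi_ax^a$. The $e_a$ are functions of $(\mathcal G,x^{1:r})$, orthogonal to $m$ and to each other. They differ from the centered copies by
$$
w_a:=x^a-\bar m-e_a=\Pi_a(x^a-\bar m)-(I_d-\Pi_a)\bar m .
$$
The first term has mean square $\mathbb E\operatorname{tr}(\Pi_a\Sigma)\le\sqrt r\,\mathbb E\|\Sigma\|_F\le C\eta^3$. The second is no longer than the distance from $\bar m$ to the average of the earlier copies. Its mean square is thus at most $1/(a-1)$, or at most one when $a=1$. Hence $r^{-1}\sum_a\mathbb E|w_a|^2\le C\eta^3$.

Cauchy–Schwarz and the operator norm bound in (P2) now give
$$
\frac1{kr}\sum_{i,a}\mathbb E|z_i\cdot w_a|\le\Big(\frac{Cd}{k}\,\eta^3\Big)^{1/2}\to0 .\tag{9}
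$$
Moreover $e_a-(x^a-m)\to0$ in mean square, on average over $a$. By Step 1,
$$
\frac1r\sum_a\mathbb E\big||e_a|^2-(1-\mathsf q)\big|\to0 .\tag{10}
$$

*Step 4: what the copies reveal about the tokens.* Given $\mathcal G$, let $Q$ be the law of $k$ independent tokens with density $\phi_{\mathsf q}(y,z\cdot m)$ relative to $P_0$. This is a probability density because $|m|^2=\mathsf q$. Define
$$
f_i(g)=\lambda\big(y_i,\,u_i+(1-\mathsf q)\psi_i+g,\,1\big)-\psi_ig,\qquad
N_i(v)=\log\mathbb E_G\,e^{f_i(\sqrt v\,G)} .
$$
Since $f_i'$ and $f_i''$ are bounded, $N_i$ is Lipschitz by the heat equation. Completing the square gives
$$
N_i(1-\mathsf q)=\log\phi_{\mathsf q}(y_i,u_i)+\tfrac12(1-\mathsf q)\psi_i^2 .\tag{11}
$$

Put $\mathcal T=\sum_{i,a}\big[f_i(z_i\cdot e_a)-N_i(|e_a|^2)\big]$. Hold $\mathcal G$ and the copies fixed, and draw the tokens from $Q$. Given all $(y_i,u_i)$, the projections $z_i\cdot e_a$ are then independent $\mathcal N(0,|e_a|^2)$ variables, so $\mathbb E_Qe^{\mathcal T}=1$. The variational formula for relative entropy gives
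$$
\mathbb E\,\mathrm{KL}\big(P_{Z\mid\mathcal G,x^{1:r}}\,\|\,Q\big)\ge\mathbb E\,\mathcal T,\tag{12}
$$
with the right side taken under the true law.

We evaluate $\mathbb E\,\mathcal T$. By (9), we may replace $e_a$ by $x^a-\bar m$ inside $f_i$. The linear term of $f_i$ then has mean zero, since $\bar m$ is the conditional mean of $x^a$. By (8), the other term may be replaced by $\lambda(y_i,z_i\cdot x^a,1)$. This has the law of $\lambda(y_i,z_i\cdot x,1)$, which is within $o(1)$ of $\lambda(y_i,z_i\cdot x_i,|x_i|^2)$ in $L^1$ by (P2). Using (10) and (11) for the normalizers,
$$
\frac1r\,\mathbb E\,\mathcal T=A-\frac12\sum_i\mathbb E\big[(1-\mathsf q)\psi_i^2\big]+o(k),\qquad
A:=\sum_i\mathbb E\log\frac{\phi(y_i,z_i\cdot x_i,|x_i|^2)}{\phi_{\mathsf q}(y_i,u_i)} .\tag{13}
$$

*Step 5: cancellation.* Let $A_0=\mathbb E\,\mathrm{KL}(P_{Z\mid\mathcal G}\|Q)\ge0$. Then, using (12) for the second bound,
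$$
I(x;Z\mid\mathcal G)\le I(x_{1:k};Z\mid\mathcal G)=A-A_0,\qquad
I(x^{1:r};Z\mid\mathcal G)\ge\mathbb E\,\mathcal T-A_0 .
$$
Since $\eta^{11}d^2/r\le\eta k$, Lemma 7 gives $I(x;M\mid\mathcal G)\le A-r^{-1}\mathbb E\,\mathcal T+\eta k$. Substituting (13) and (7) proves the lemma. ∎

## C Memory Lower Bounds

We run the gated recurrence beside the filter and show that their joint information cannot pull away from $dH(q)$. Theorem 2 needs this comparison from a warm start.

**Setting.** Let $\mathcal M_0$ be side information of any size, independent of later states and tokens given $x_0$. Suppose that it determines $M_0$ and a vector $\hat x_0$ as in Lemma 6, and that for some $\Delta\ge0$,
$$
I(x_0;\mathcal M_0)\le d\big(H(q_0)+\Delta+o(1)\big).
$$

**Lemma 9 (Comparison).** *There is $C_0$, depending only on the token model, such that filters with $o(d^2)$ bits satisfy*
$$
I(x_t;M_t)\le d\big(H(q)+\Delta'+o(1)\big),\qquad
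\mathbb E|\tilde x-x_t|^2\ge e^{-2\Delta'}\operatorname{err}_h(q)-o(1),
$$
*uniformly in $t\le Td$. Here $q=q(t/d)$ solves (2) from $q_0$, and $\Delta'=e^{C_0T}\Delta$.*

**Proof.** Choose $\eta\to0$ slowly enough that $\eta\ge d^{-1/20}$ and $(M_t,\hat x_t)$ fits in $\eta^{11}d^2$ bits. Let $t_j=jk$. Let $\mathcal M_j$ consist of $\mathcal M_0$ and the pairs $(M_{t_i},\hat x_{t_i})$ for $i\le j$.

Fix $j$. Write $x=x_{t_j}$, $x^+=x_{t_{j+1}}$, $\hat x=\hat x_{t_j}$ and $q=q(t_j/d)$. Let $W_s$ and $W_s^+$ be auxiliary observations of $x$ and $x^+$ as in (P4). Define
$$
\Phi_j=\frac1{\eta d}\int_0^\eta I(x;\mathcal M_j\mid W_s)\,ds,\qquad D_j=\max\{\Phi_j-H(q),\,0\}.
$$
Since $I(x;\mathcal M_j\mid W_s)=I(x;\mathcal M_j)-I(W_s;\mathcal M_j)$, the quantity $\Phi_j$ is within $\eta/2$ of $I(x;\mathcal M_j)/d$.

*Information lost to the dynamics.* We claim that, uniformly in $s\le\eta$,
$$
I(x^+;\mathcal M_j\mid W_s^+)\le I(x;\mathcal M_j\mid W_s)-\frac k2\,\frac{\theta q}{1-q}+o(k).\tag{14}
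$$
This is immediate if $\theta=0$. Otherwise let $\alpha=1-\rho^{2k}=(1+o(1))\theta k/d$. The vector $b=(x-\rho^kx^+)/\sqrt\alpha$ is $\mathcal N(0,I_d/d)$ and independent of $x^+$. Estimate it by
$$
\hat b=\frac{\sqrt\alpha}{1-q}\,(\hat x-qx^+).
$$
We have $\mathbb E\,b\cdot\hat x=\sqrt\alpha\,\mathbb E\,x\cdot\hat x$, and $q$ stays away from one. Lemma 6 therefore gives $1-\mathbb E|b-\hat b|^2=\alpha\big(q/(1-q)+o(1)\big)$. By the Markov property and (P3),
$$
I(x;\mathcal M_j)-I(x^+;\mathcal M_j)=I(b;\mathcal M_j,x^+)\ge\frac k2\,\frac{\theta q}{1-q}-o(k).
$$

After rescaling, $W_s^+$ is an observation of $x$ with precision $s'=s(1-\alpha)/(1+s\alpha)$. By (P4), the function $I(W_s;\mathcal M_j)=I(x;W_s)-I(x;W_s\mid\mathcal M_j)$ has derivative at most $d/2$ in $s$. Hence
$$
I(W_s;\mathcal M_j)-I(W_s^+;\mathcal M_j)\le\tfrac d2(s-s')\le C\eta k,
$$
and (14) follows.

*Information gained from the block.* Let $Z$ be the next $k$ tokens and $\mathcal G=(\mathcal M_j,W_s^+)$. Put $m^0=\mathbb E[x^+\mid\mathcal G]$, and let $\bar m,\Sigma$ be the posterior mean and covariance given $(\mathcal G,Z)$. By (P4) and (P2),
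$$
\int_0^\eta\mathbb E|\bar m-m^0|^2ds=\frac2d\,I(W_\eta^+;Z\mid\mathcal M_j)\le\frac{Ck}d,\qquad
\int_0^\eta\mathbb E\|\Sigma\|_F^2\,ds\le\frac1d .
$$
Let $m$ be the projection of $m^0$ onto the unit ball. Jensen's inequality gives $\mathbb E|m-m^0|^2\le C/d$. By Markov's inequality, (6) holds outside a fraction $O(\sqrt\eta)$ of the values $s\in[0,\eta]$. For the exceptional values, the gain is at most $Ck$ by (P2). For the others, Lemma 8 applies with $\mathsf q=|m|^2$.

It remains to compare $\mathsf q$ with $q$. Since $\hat x$ is a function of $\mathcal G$, Lemma 6 shows that both $m^0\cdot\hat x=\mathbb E[x^+\cdot\hat x\mid\mathcal G]$ and $|\hat x|^2$ equal $q+o(1)$ in $L^1$. Therefore
$$
|m^0|^2-q=|m^0-\hat x|^2+o(1)\quad\text{in }L^1 .
$$
The difference is thus asymptotically nonnegative, and its mean controls its absolute value. Also $I(x^+;\mathcal G)\le d(\Phi_j+\eta)$, so (P3) gives $1-\mathbb E|m^0|^2\ge(1-q)e^{-2D_j-2\eta}$. Together,
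$$
\mathbb E|\mathsf q-q|\le\mathbb E|m^0|^2-q+o(1)\le2D_j+o(1).
$$
Let $C_0$ be a Lipschitz constant of $(1-q)J(q)$ on $[0,1]$. Then
$$
\frac1\eta\int_0^\eta I(x^+;\mathcal M_{j+1}\mid\mathcal M_j,W_s^+)\,ds\le k\Big[\tfrac12(1-q)J(q)+C_0D_j+o(1)\Big].\tag{15}
$$

*Balance.* The chain rule, (14) and (15) give
$$
\Phi_{j+1}\le\Phi_j+\frac kd\Big[\frac{(1-q)J(q)}2-\frac{\theta q}{2(1-q)}+C_0D_j+o(1)\Big].
$$
By (2), the first two terms in the bracket sum to $\frac d{d\tau}H(q)$. Hence $D_{j+1}\le(1+C_0k/d)D_j+o(k/d)$, uniformly in $j$. Iterating gives $D_j\le\Delta'+o(1)$ for $t_j\le Td$.

Now let $t_j\le t<t_{j+1}$, and let $\mathcal K$ consist of $\mathcal M_j$ and tokens $t_j+1,\ldots,t$. It determines $M_t$ and $\hat x_t$. With $q=q(t/d)$, (P2) gives
$$
I(x_t;\mathcal K)\le I(x_{t_j};\mathcal M_j)+Ck\le d\big(H(q)+\Delta'+o(1)\big).
$$
Since $\mathbb E|x_t-\hat x_t|^2=1-q+o(1)$, the Gaussian capacity bound gives
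$$
I(x_t;W_h\mid\mathcal K)\le\tfrac d2\log\big(1+h(1-q)\big)+o(d).
$$
Add the two bounds and apply (P3), noting that $\operatorname{err}_h(q)=(1-q)/(1+h(1-q))$. ∎

**Proof of Theorem 1.** Apply Lemma 9 with $q_0=\Delta=0$. By Lemma 6, the recurrence has error $1-q+o(1)$. If $h>0$, then $W_h/\sqrt{hd}$ has an independent, centered error of mean square $1/h$. Averaging the two with weights proportional to $1/(1-q)$ and $h$ gives error $\operatorname{err}_h(q)+o(1)$. ∎

**Proof of Theorem 2.** Fix $T,\delta>0$. The solution of (2) from zero never exceeds $q_+$, so Theorem 1 covers $t\le(T+\delta+1)d$.

For later $t$, put $t'=t-\lfloor Td\rfloor$ and $t''=t'-\lceil\delta d\rceil$. Restart the clock at $t'$. Let $\mathcal M_0$ contain the seed, the state $x_{t''}$, and all tokens up to $t'$. Take $\hat x_0=\rho^{t'-t''}x_{t''}$, projected onto the ball of radius 2, so that $q_0=e^{-\theta\delta}$.

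The state $x_{t''}$ carries $dH(q_0)+o(d)$ nats about $x_{t'}$. Earlier tokens add nothing, and later ones add at most $C\lceil\delta d\rceil$. So Lemma 9 applies with $\Delta=C\delta$, along any sequence of times $t$.

The solution from $q_0$ lies below the solution from one, which decreases to $q_+$. Let $d\to\infty$, then $\delta\to0$, then $T\to\infty$. This gives both bounds.

If the root is unique, the solution from zero tends to $q_+$. Start a new copy of (3) every $\lfloor Td\rfloor$ steps, keep the last two copies, and report the older. For large $T$, stationarity and Theorem 1 give the stated error. ∎

## D Estimates from the Record

**Proof of Proposition 3.** The pair $(x_{t-j},\rho^jm)$ is asymptotically matched at level $q_j$, uniformly in $j$. Given the states and the query, the terms of $V$ are independent. By (P1), (P2) and (5),
$$
V=\frac1d\sum_{j<n}\rho^jJ(q_j)\,x_{t-j}+\Xi+o(1)\quad\text{in }L^2,
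$$
where $\Xi$ is conditionally centered and
$$
\mathbb E|\Xi|^2\le\frac1d\sum_{j<n}\rho^{2j}J(q_j)+o(1)=S+o(1).
$$

Write $x_{t-j}=\rho^jx_t+\zeta_j$. The centered vectors $\zeta_j$ are independent of $(x_t,N)$, and
$$
\big(\mathbb E|\rho^j\zeta_j|^2\big)^{1/2}=\rho^{2j}\sqrt{\rho^{-2j}-1}\le\rho^{2j}\big(\sqrt{e^\omega-1}+o(1)\big).
$$
By the triangle inequality, $V=Sx_t+U+o(1)$, where $U$ is uncorrelated with $x_t$ and $N$, and
$$
\mathbb E|U|^2\le S+S^2(e^\omega-1)+o(1)=S/c+o(1).
$$
Since $(1+h)m=hx_t+\sqrt{h/d}\,N$,
$$
\tilde x-x_t=\frac{-x_t+\sqrt{h/d}\,N+cU}{1+h+cS}+o(1).
$$
The numerator has mean square at most $1+h+cS+o(1)$. ∎

**Proof of Corollary 4(i).** Let $\beta=\sqrt\kappa$ with probability $p$, and $\beta=0$ otherwise. Choose
$$
h=\delta/2,\qquad e^\omega=1+\delta/2,\qquad \kappa=\frac{6\log(1/p)}{q_h},\qquad\theta=\kappa p^{3/2},
$$
and let $p\to0$.

The ratio $J(q)/(\kappa p)$ is the expected posterior probability of relevance for a relevant token. The corresponding log-odds are
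$$
\log\frac p{1-p}+\frac{\kappa q}2+\sqrt{\kappa q}\,G .
$$
For $q\ge q_h/2$ we have $\kappa q\ge3\log(1/p)$, so the log-odds tend to infinity in probability and $J(q)\sim\kappa p$, uniformly. Thus $S\to\infty$. For small $p$, the bound of Proposition 3 is at most $1/S+\delta/2<\delta$.

Next let $L$ be the likelihood ratio of $\mathcal N(\sqrt{\kappa q},1)$ to $\mathcal N(0,1)$. Taking expectations under the latter,
$$
J(q)=\kappa\,\mathbb E\frac{p^2L^2}{1-p+pL}\le\frac{\kappa p^2e^{\kappa q}}{1-p}.
$$
At $q=1/\kappa$, the right side of (2) is at most $e\kappa p^2/(1-p)-p^{3/2}$, which is negative for small $p$. So $q(\tau)\le1/\kappa$ for all $\tau$. Theorem 1 gives limiting error at least $\operatorname{err}_h(1/\kappa)$, which exceeds $1-\delta$ for small $p$. ∎

**Proof of Corollary 4(ii).** In both models $J(q)>J(0)$ for $q>0$. Under hidden relevance, the difference is the variance of $\mathbb E[\beta\mid\sqrt q\beta+G]$. For keys and values, $J(q)$ is the Fisher information of the noise plus $\sqrt{1-q}\,G$, and Stam's inequality gives $1/J(0)\ge1/J(q)+q$.

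We can therefore fix $\omega$ with $\bar J:=\int_{e^{-\omega}}^1J(q_hs)\,ds>J(0)$. Since $J$ is bounded and Lipschitz, as $\theta\to\infty$,
$$
\frac{q_+}{1-q_+}=\frac{J(0)}\theta+O(\theta^{-2}),\qquad cS=\frac{\bar J}\theta+O(\theta^{-2}).
$$
For large $\theta$, the upper bound of Proposition 3 is strictly below the lower bound of Theorem 2. ∎

**Proof of Proposition 5.** Here $J(q)=\kappa\,\mathbb E\tanh(\kappa q+\sqrt{\kappa q}\,G)\le\kappa^2q$, because $\tanh$ is odd and 1-Lipschitz. Hence $q_+=0$, and Theorem 2 gives $I(x_t;\hat v)=o(d)$ uniformly in $t$. For a fixed unit vector $v$, we have $\mathbb E\,e^{d(v\cdot x_t)^2/4}=\sqrt2$. The variational formula for relative entropy then gives
$$
\mathbb E(\hat v\cdot x_t)^2\le\frac4d\big(I(x_t;\hat v)+\log\sqrt2\big)\to0 .
$$

For the second claim, the last $n=\lfloor4\ell\rfloor$ tokens form a matrix $X+\mathsf G$, where $X$ has rows $\beta_ix_i$ and $\mathsf G$ has independent standard Gaussian entries. Let $\mathsf R_{ij}=\rho^{|i-j|}$, and let $\mathsf D$ be the diagonal matrix of the signs of the gains. Since $\mathbb E(x_i\cdot x_j-\mathsf R_{ij})^2\le2/d$,
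$$
\|XX^\top-\kappa\mathsf D\mathsf R\mathsf D\|_F=o(d)\quad\text{in probability.}
$$

The eigenvalues of $\mathsf R/n$ converge to those of the compact operator with kernel $e^{-2|s-s'|}$ on $[0,1]$. The kernel is positive, so the top eigenvalue is simple. Testing on the constant function shows that it is at least $(1+e^{-2})/2$. The top singular value $\sigma_1$ of $X$ therefore satisfies
$$
\lim\frac{\sigma_1^4}{nd}\ge(1+e^{-2})^2\,\frac{\kappa^2}\theta>1 .
$$

Let $v_1$ be the top right singular vector of $X$, and let $f$ be the positive unit top eigenvector of $\mathsf R$. The top left singular vector is $\pm\mathsf Df+o(1)$, so
$$
|v_1\cdot x_t|=\frac{\sum_if_i\mathsf R_{it}}{\sqrt{f^\top\mathsf Rf}}+o(1)\ge e^{-2}-o(1).
$$

We use the Gaussian case of Benaych-Georges and Nadakuditi [2012]. Consider a signal of fixed rank whose singular values divided by $\sqrt d$ converge, with a simple top limit and $\lim\sigma_1^4/(nd)>1$. After $\mathsf G$ is added, the top singular value is separated from the next by at least $c_0\sqrt d$. Its right singular vector has limiting absolute overlap $c_1$ with $v_1$, and zero overlap with the other signal directions. The positive constants $c_0,c_1$ depend only on the two top limits and on $\lim n/d$. By rotation invariance, the overlap with any fixed direction outside the signal space also vanishes.

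Apply this conditionally on $X$, to a truncation of $X$ of large fixed rank. The resulting singular vector has overlap at least $c_1e^{-2}-o(1)$ with $x_t$. By compactness, the discarded part has operator norm at most $\varepsilon\sqrt d$, with $\varepsilon$ as small as we like. By Wedin's perturbation bound, restoring it moves the singular vector by $O(\varepsilon/c_0)$. Hence $|\hat v\cdot x_t|\ge c_1e^{-2}/2$ with probability tending to one. ∎
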